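# Exceptional sets for the optimal quadratic error of density estimators on random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an $\mathbb R^d$-valued random field on $\mathbb Z^N$ with a smooth marginal density and two-site mixing coefficients of order $k^{-r}$. Under conditions on the bivariate densities, Biau (2002) proved that the kernel estimator has the i.i.d. integrated error when $r>N$, and the i.i.d. error at every point above a higher threshold. We determine how large the set of points of failure can be in between. For stationary fields with uniformly bounded bivariate densities and $\sum k^{r-1}\alpha_k<\infty$, $N\le r\le 2N$, failure can occur throughout a given set if and only if its Hausdorff measure of dimension $d(2-r/N)$ is zero. We also find the maximal dimension under $L^p$ ($p>2$) and Lipschitz conditions, and show that no estimator lowers it. Without stationarity, the exact mixing condition for validity almost everywhere is $\sum k^{N-1}(\log k)^N\alpha_k<\infty$.

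*Key words:* Kernel density estimation, Random field, Mixing, Hausdorff measure, Lower bound.
*MSC:* 62G07, 60G60, 28A78

## 1 Introduction

For dependent data, pointwise error bounds for density estimators require faster mixing than integrated ones. Between the two requirements, the estimator behaves on average as if the data were independent, but it may have bad points. This paper describes the sets that such points can form.

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be an $\mathbb R^d$-valued field whose variables share a density $f$. Vector norms are maximum norms, $B(x,h)$ is a closed ball, $\mathcal H^s$ is Hausdorff measure and $\dim$ is Hausdorff dimension. For random elements $U,V$, let $\alpha(U,V)$ be the supremum of $|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|$ over $A\in\sigma(U)$, $A'\in\sigma(V)$. Let $\beta(U,V)$ be the total variation distance between their joint law and the product of their laws. The two-site coefficients are
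$$\alpha_k=\sup_{\|\mathbf i-\mathbf j\|\ge k}\alpha(X_{\mathbf i},X_{\mathbf j}),\qquad \beta_k=\sup_{\|\mathbf i-\mathbf j\|\ge k}\beta(X_{\mathbf i},X_{\mathbf j}),$$
and $2\alpha_k\le\beta_k$. We write $g_{\mathbf i,\mathbf j}$ for the density of $(X_{\mathbf i},X_{\mathbf j})$, when it exists, minus $f\otimes f$.

The field is observed on $\mathcal I_{\mathbf n}=\prod_l\{1,\dots,n_l\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites, and $\mathbf n\to\infty$ means $\min_l n_l\to\infty$. With $K_h=h^{-d}K(\cdot/h)$, the kernel estimator is
$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{h_{\mathbf n}}(x-X_{\mathbf i}).$$

Extending Bosq (1995), Biau (2002) proved two theorems, neither of which assumes stationarity. The mean squared error (MSE) has its i.i.d. asymptotics at every point if $\alpha_k=O(k^{-r})$ with
$$r>\frac{2N(p-1)}{p-2}\qquad\text{or}\qquad r>\frac{N(2d+1)}{d+1},\tag{1}$$
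according as the $g_{\mathbf i,\mathbf j}$ are bounded in $L^p$, $p>2$, or uniformly Lipschitz. The mean integrated squared error (MISE) has its i.i.d. asymptotics if
$$\sum_k k^{N-1}\beta_k<\infty\quad\text{and}\quad\sup_{\mathbf i\ne\mathbf j}\sup_{y,z}\int|g_{\mathbf i,\mathbf j}(x-y,x-z)|\,dx<\infty.\tag{2}$$

For bounded bivariate densities, the borderline $r=2N$ is reached in the central limit theorems of Bosq, Merlevède and Peligrad (1999) and El Machkouri (2011). Below the $L^p$ threshold, Johannes and Subba Rao (2007) give slower pointwise upper bounds for time series. Integrated risks under summable coefficients are treated by Viennet (1997), Rio (2000) and Dedecker and Merlevède (2017). To our knowledge, the size of the set where the i.i.d. pointwise error fails has not been determined.

We show that its maximal dimension decreases from $d$ at $r=N$ to $0$ exactly at the thresholds (1), and that this dimension is optimal among all estimators. For stationary fields with bounded or Lipschitz bivariate densities, we characterize the sets on which failure is possible. We also construct a nonstationary field to which Biau's MISE theorem applies, although the MSE misses the i.i.d. rate at every point of $\mathbb R^d$.

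Section 2 contains local covariance inequalities. Exceptional sets are described in Section 3, and the case of summable coefficients in Section 4. Section 5 contains the proofs.

## 2 Inequalities

For $\mathbb R^d$-valued $U,V$ and a Borel set $B$, define
$$\Gamma_{U,V}(B)=\sup\big\{|\mathrm{Cov}(\phi(U),\chi(V))|:\ |\phi|\le\mathbf 1_B,\ |\chi|\le\mathbf 1_B\big\}.$$
Let $g=f_{(U,V)}-f_U\otimes f_V$ when these densities exist. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1** *Write $\Gamma=\Gamma_{U,V}$.*

(i) *For disjoint sets $B_j$, $\sum_j\Gamma(B_j)\le4\alpha(U,V)$.*

(ii) *If $g$ exists, then $\Gamma(B)\le\int_{B\times B}|g|$. If $g$ is $\Lambda$-Lipschitz and $h\le t$, then*
$$(2h)^{-2d}\,\Gamma(B(x,h))\le(2t)^{-2d}\,\Gamma(B(x,t))+2\Lambda t.$$

(iii) *If $|K(u)|\le C(1+\|u\|)^{-d-3}$, then*
$$|\mathrm{Cov}(K_h(x-U),K_h(x-V))|\le Ch^{-2d}\sum_{l\ge0}2^{-l(d+3)}\,\Gamma(B(x,2^lh)).$$

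**Lemma 2** *Let $\Phi(x,h)\ge0$. Suppose that the supremum of $\sum_j\Phi(x_j,h_j)$, over families of disjoint balls $B(x_j,h_j)$ with $h_j\le h_0$, tends to $0$ with $h_0$. Then, for each $s\ge0$, $\Phi(x,h)=o(h^s)$ as $h\to0$ for $\mathcal H^s$-almost every $x$.*

The random-sign argument behind Lemma 1(i) is used in Rio (2000), and (ii) is a local form of the density inequality of Bosq (1995). Lemma 2 is a classical covering argument; see Evans and Gariepy (1992).

## 3 Exceptional sets in mean squared error

Fix $r\ge N$ and $\tau\ge d$. The usual bandwidth and rate correspond to $\tau=d$. Larger values of $\tau$ measure more severe failures. We use the following assumptions.

**(A1)** $K$ is even, $\int K=1$, $|K(u)|\le C(1+\|u\|)^{-d-3}$, and $K\ge c>0$ on some ball $B(0,1/A)$.

**(A2)** $h_{\mathbf n}\hat{\mathbf n}^{1/(\tau+4)}\to\kappa\in(0,\infty)$.

**(A3)** $f$ is of class $C^2$, and its derivatives of orders $0,1,2$ are bounded.

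**(A4)** For a given $p\in(2,\infty]$, $\sup_{\mathbf i\ne\mathbf j}\|g_{\mathbf i,\mathbf j}\|_p<\infty$.

**(A'4)** The $g_{\mathbf i,\mathbf j}$, $\mathbf i\neq\mathbf j$, are uniformly Lipschitz.

**(A5)** $\alpha_k=O(k^{-r})$.

**(A'5)** $\sum_k k^{r-1}\alpha_k<\infty$.

By monotonicity, (A'5) implies (A5). The MSE of $f_{\mathbf n}(x)$ differs from its i.i.d. value by
$$C_{\mathbf n}(x)=\hat{\mathbf n}^{-2}\sum_{\mathbf i\ne\mathbf j\in\mathcal I_{\mathbf n}}\mathrm{Cov}\big(K_{h_{\mathbf n}}(x-X_{\mathbf i}),K_{h_{\mathbf n}}(x-X_{\mathbf j})\big).$$
The *exceptional set* is
$$\mathcal E=\{x:\ \hat{\mathbf n}^{4/(\tau+4)}C_{\mathbf n}(x)\not\to0\}.$$
For $\tau=d$, this is exactly where the conclusion of Biau's Theorem 5(ii) fails. For any estimator $\tilde f=(\tilde f_{\mathbf n})$, jointly measurable in $x$ and the data, put
$$\mathcal D(\tilde f)=\Big\{x:\ \limsup_{\mathbf n\to\infty}\hat{\mathbf n}^{4/(\tau+4)}\,\mathbf E(\tilde f_{\mathbf n}(x)-f(x))^2=\infty\Big\}.$$
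We write $\mathcal D$ for this set when $\tilde f$ is the kernel estimator. The i.i.d. MSE is $O(\hat{\mathbf n}^{-4/(\tau+4)})$, so $\mathcal D\subset\mathcal E$.

Set $\theta=r/N$ and
$$\delta=2d-\tau-(\theta-1)b,\tag{3}$$
with $b$ as in the table. Note that $\delta\le d$.

| Assumption | $b$ | $\delta$ when $\tau=d$ |
|---|---|---|
| (A4), $p<\infty$ | $\dfrac{\tau(p-1)}{p-1+\theta}$ | $d\,\dfrac{2N(p-1)-r(p-2)}{N(p-1)+r}$ |
| (A4), $p=\infty$ | $\tau$ | $d(2-r/N)$ |
| (A'4) | $\tau+1$ | $2d+1-(d+1)r/N$ |

**Theorem 3** *Assume (A1)–(A3) and $\delta\ge0$.*

(i) *If the field is stationary and satisfies (A'5), together with (A4) for $p=\infty$ or with (A'4), then $\mathcal H^\delta(\mathcal E)=0$.*

(ii) *If the field, stationary or not, satisfies (A5) with $r>N$, together with (A4) or (A'4), then $\dim\mathcal E\le\delta$.*

The converse holds even under the mixing condition of Tran (1990) and, for time series, under absolute regularity.

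**Theorem 4** *Let $\delta>0$, let $f$ be a positive density satisfying (A3), and let $\mathcal H^\delta(E)=0$. There are a nonincreasing $\varphi$ with $\sum k^{r-1}\varphi(k)<\infty$ and a stationary field with density $f$, satisfying (A4) (resp. (A'4)), with the following properties.*

(i) *For all $S,S'\subset\mathbb Z^N$ at distance at least $k\ge1$, with $S$ finite,*
$$\beta\big((X_{\mathbf i})_{\mathbf i\in S},(X_{\mathbf i})_{\mathbf i\in S'}\big)\le\mathrm{Card}(S)\,\varphi(k).$$
*If $N=1$, then also $\beta((X_i)_{i\le0},(X_i)_{i\ge k})\le\varphi(k)$.*

(ii) *$E\subset\mathcal D$ for every kernel and bandwidth satisfying (A1) and (A2).*

Under two-site mixing, changing the estimator cannot reduce the dimension.

**Theorem 5** *Let $\delta>0$. There is a family of stationary fields satisfying (A3) and (A4) (resp. (A'4)) with common constants, and $\beta_k\le\varphi(k)$ for a single $\varphi$ with $\sum k^{r-1}\varphi(k)<\infty$, such that every estimator $\tilde f$ has $\dim\mathcal D(\tilde f)\ge\delta$ for some field of the family.*

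The bad field in Theorem 5 does not depend on $\mathbf n$. Combining the three theorems gives the following.

**Corollary 6** *Assume (A1) and (A2).*

(i) *Let $\delta\ge0$. Consider the stationary fields satisfying (A3), (A'5) and (A4) with $p=\infty$ (resp. (A'4)). A set $E$ is contained in the exceptional set of one of them if and only if $\mathcal H^\delta(E)=0$.*

(ii) *Let $r>N$ and $\delta>0$. Over the fields $X$ satisfying (A3), (A5) and (A4) (resp. (A'4)),*
$$\min_{\tilde f}\ \max_X\ \dim\mathcal D(\tilde f)=\delta,$$
*and the kernel estimator attains the minimum.*

In particular, neither threshold in (1) can be lowered. For finite $p$ and $r>N$ we determine the maximal dimension only, and do not claim the characterization (i).

**Example 7** *Take $N=d=\tau=1$ and $p=\infty$ in Corollary 6(i). The rate $n^{-4/5}$ can fail at every point of the middle-thirds Cantor set if and only if $r<2-\log2/\log3$.*

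## 4 Exceptional sets under summable coefficients

We now take $\tau=d$ and consider the mixing rate of the MISE theorem. Here stationarity makes a difference.

**Theorem 8** *Assume (A1)–(A3) with $\tau=d$.*

(i) *If the field is stationary, $\sum k^{N-1}\alpha_k<\infty$ and $\mathbf P(X_{\mathbf 0}=X_{\mathbf k})=0$ for $\mathbf k\ne\mathbf 0$, then $\mathcal E$ is Lebesgue-null.*

(ii) *If the field, stationary or not, satisfies (A4) or (A'4) and $\sum k^{N-1}(\log k)^N\alpha_k<\infty$, then $\mathcal E$ is Lebesgue-null.*

(iii) *Let $f$ be positive and let $\varphi(k)\downarrow0$ with $\sum k^{N-1}(\log k)^N\varphi(k)=\infty$. There is a field with density $f$ and $\beta_k\le\varphi(k)$, $k\ge1$, for which $\mathcal D=\mathbb R^d$. It satisfies (A4) for all $p$, (A'4), and the second condition in (2).*

By Theorem 4, every Lebesgue-null set lies in the exceptional set of some field as in (i). With $\beta_k$ in place of $\alpha_k$, the order of the MSE at almost every point in (i) can also be read from the covariance inequality in Viennet (1997) and Lebesgue's differentiation theorem.

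Taking $f$ Gaussian and $\varphi(k)=k^{-N}(\log 2k)^{-2}$ in (iii) gives the example announced above.

**Corollary 9** *Under (A1) and (A2) with $\tau=d$, some field satisfies all the hypotheses of Biau's Theorem 7, and hence has the i.i.d. asymptotic MISE, while*
$$\limsup_{\mathbf n\to\infty}\hat{\mathbf n}^{4/(d+4)}\,\mathbf E(f_{\mathbf n}(x)-f(x))^2=\infty\quad\text{for every }x\in\mathbb R^d.$$

## 5 Proofs

### 5.1 Proofs of Lemmas 1 and 2

**Lemma 1(i).** Take finitely many $\phi_j,\chi_j$ bounded in modulus by $\mathbf 1_{B_j}$. Changing signs, assume that their covariances are nonnegative. With independent symmetric signs $\epsilon_j$,
$$\sum_j\mathrm{Cov}(\phi_j(U),\chi_j(V))=\mathbf E_\epsilon\,\mathrm{Cov}\Big(\sum_j\epsilon_j\phi_j(U),\sum_j\epsilon_j\chi_j(V)\Big).$$
Both sums on the right are bounded by $1$, so their covariance is at most $4\alpha(U,V)$ by the standard inequality for bounded variables.

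**Lemma 1(ii).** The first bound is immediate. Together with the choice $\phi=\chi=\mathbf 1_{B(x,h)}$, it shows that $(2h)^{-2d}\Gamma(B(x,h))$ is within $\Lambda h$ of $|g(x,x)|$. Apply this at $h$ and at $t$.

**Lemma 1(iii).** Split $K_h(x-\cdot)$ into its restrictions to $B(x,h)$ and to the shells $B(x,2^lh)\setminus B(x,2^{l-1}h)$, $l\ge1$. Pieces $l'\le l$ have covariance at most $Ch^{-2d}2^{-(l+l')(d+3)}\Gamma(B(x,2^lh))$ in modulus. Sum over $l'$ and $l$.

**Lemma 2.** The set where $\limsup_{h\to0}h^{-s}\Phi(x,h)>\epsilon$ is covered by balls with $h\le h_0$ and $\Phi(x,h)>\epsilon h^s$. By Vitali's lemma, the fivefold enlargements of a disjoint subfamily still cover it. For this subfamily, $\sum h_j^s\le\epsilon^{-1}\sum\Phi(x_j,h_j)$, which tends to $0$ with $h_0$. ∎

### 5.2 Proof of Theorem 3

On the positive orthant, take probability weights $c_{\mathbf i}$ proportional to $\prod_l(i_l\log^2(2i_l))^{-1}$. Define
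$$\Gamma_{\mathbf k}=\sum_{\mathbf i}c_{\mathbf i}\,\Gamma_{X_{\mathbf i},X_{\mathbf i+\mathbf k}},\qquad S(x,h)=\sum_{\mathbf k\ne\mathbf 0}\Gamma_{\mathbf k}(B(x,h)).$$
The function $S$ is bounded, and nondecreasing in $h$. For $\mathbf i\in\mathcal I_{\mathbf n}$ we have $1/\hat{\mathbf n}\le C(\log2\hat{\mathbf n})^{2N}c_{\mathbf i}$. Lemma 1(iii) therefore gives, with $h=h_{\mathbf n}$,
$$\hat{\mathbf n}^{4/(\tau+4)}|C_{\mathbf n}(x)|\le C(\log2\hat{\mathbf n})^{2N}h^{\tau-2d}\sum_{l\ge0}2^{-l(d+3)}S(x,2^lh).\tag{4}$$
For a stationary field, $\Gamma_{\mathbf k}=\Gamma_{X_{\mathbf 0},X_{\mathbf k}}$ and (4) holds without the logarithm.

*Claim.* Assume (A'5), and allow any $\tau>0$ for which $\delta\ge0$. Then
$$S(x,h)=o(h^{2d-\tau})\quad(h\to0)\tag{5}$$
outside a set $F$. Under (A4) with $p=\infty$, or under (A'4), $\mathcal H^\delta(F)=0$. Under (A4) with $p<\infty$, $\dim F\le\delta$.

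*Long lags.* Fix $\eta\in(0,1)$ and write $S=H+T$, where $T(x,h)$ contains the lags with $\|\mathbf k\|^N>\eta h^{-b}$. For disjoint balls of radii at most $h_0$, Lemma 1(i) yields
$$\sum_jh_j^{-b(\theta-1)}T(x_j,h_j)\le4\eta^{1-\theta}\sum_{\|\mathbf k\|^N>\eta h_0^{-b}}\|\mathbf k\|^{r-N}\alpha_{\|\mathbf k\|}.$$
By (A'5), this tends to $0$ with $h_0$. Lemma 2 and (3) give
$$T(x,h)=o(h^{2d-\tau})\quad\text{for }\mathcal H^\delta\text{-almost every }x.\tag{6}$$
The remaining sum $H(x,h)$ has at most $3^N\eta h^{-b}$ terms.

*Short lags, $p=\infty$.* Here $H(x,h)\le C\eta h^{2d-\tau}$. Letting $\eta\to0$ along a sequence proves the claim.

*Short lags, Lipschitz case.* By monotonicity it suffices to take $h=2^{-j}$. For $0\le l<j$, apply Lemma 1(ii) with $t=2^{-l}$ to the lags satisfying $\eta2^{lb}<\|\mathbf k\|^N\le\eta2^{(l+1)b}$. Since $b=\tau+1$,
$$2^{2dj}S(x,2^{-j})\le\sum_{l=0}^{j}2^{2dl}\,T(x,2^{-l})+C\eta\sum_{l<j}2^{l\tau}.$$
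Where (6) holds, the right side is at most $(C\eta+o(1))2^{j\tau}$. Again let $\eta\to0$.

*Short lags, $p<\infty$.* For disjoint balls of a common radius $h$, Lemma 1(ii) and the inequalities of Hölder and Minkowski give
$$\Big(\sum_jH(x_j,h)^p\Big)^{1/p}\le Ch^{-b+2d(1-1/p)}.$$
Moreover,
$$p(\tau-b)=2d-\delta.\tag{7}$$
Thus at most $C_\epsilon h^{-\delta}$ disjoint balls of radius $h$ have centers in $\{x:H(x,h)>\epsilon h^{2d-\tau}\}$, and that many balls of radius $2h$ cover this set. The points that belong to it for infinitely many dyadic $h$ form a set of dimension at most $\delta$. Taking a countable union over $\epsilon$ and using (6) completes the proof of the claim.

**Proof of (i).** Since $\delta\ge0$, we have $0\le2d-\tau\le d$. If $x\notin F$, then (5) and the boundedness of $S$ give $S(x,t)\le C_xt^{2d-\tau}$ for all $t>0$. Dominated convergence in (4), without the logarithm, shows that $x\notin\mathcal E$.

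**Proof of (ii).** Apply the claim with $r'\in(N,r)$ and with $\tau'<\tau$ close to $\tau$. Outside a set of dimension at most $\delta(r',\tau')$, the right side of (4) is $O((\log\hat{\mathbf n})^{2N}h^{\tau-\tau'})=o(1)$. Let $(r',\tau')\to(r,\tau)$. ∎

### 5.3 A family of random fields

All the lower bounds use one construction. Fix a positive density $f_0$ satisfying (A3). Fix also a smooth density $\psi$, compactly supported in $(0,1)^d$, with $\psi\ge1$ on the middle cube $[1/4,3/4]^d$.

Let $Q_1,Q_2,\dots$ be a finite or countable family of half-open cubes, with sides $\ell_i\le1$ and volumes $v_i$. Let $\psi_i$ be the density $\psi$ rescaled to $Q_i$. To each $i$ attach an integer $L_i\ge1$, numbers $u_i,\gamma_i>0$, and $e_i\in[-1/2,1/2]$. We require
$$a_i:=\frac{u_i^2}{\gamma_i}\le\frac12,\qquad q_i:=\frac{\gamma_iv_i}{u_i}\le1,\qquad\sum_iu_i\mathbf 1_{Q_i}\le\frac{f_0}{2\|\psi\|_\infty}.\tag{8}$$
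Put
$$m_i=L_i^N,\qquad\pi_i=a_iq_i=u_iv_i,\qquad w_i=a_iq_i^2=\gamma_iv_i^2.$$
Then $\sum\pi_i\psi_i\le f_0/2$, and so $\sum\pi_i\le1/2$. Define $\lambda_i$ by $1-(1-\lambda_i)^{m_i}=a_i$. It satisfies $a_i\le m_i\lambda_i\le2a_i$.

For each $i$, build a field $Y_i$ with values in $\{0,\pm1\}$, all random choices being independent.

1. Each box $\mathbf c+\{0,\dots,L_i-1\}^N$, $\mathbf c\in\mathbb Z^N$, is *active* with probability $\lambda_i$, and carries a random sign of mean $e_i$.
2. A site $\mathbf t$ lying in some active box is assigned to the lexicographically first such box. With probability $q_i$, $Y_i(\mathbf t)$ is the sign of that box.
3. In all other cases $Y_i(\mathbf t)=0$.

Thus $\mathbf P(Y_i(\mathbf t)\ne0)=\pi_i$, and $\mathbf P(Y_i(\mathbf s)Y_i(\mathbf t)\ne0)\le w_i$ for $\mathbf s\ne\mathbf t$.

The *type* of $\mathbf t$ is the least $i$ with $Y_i(\mathbf t)\ne0$, or $0$ if there is none. Its probabilities $\rho_i$ do not depend on the numbers $e_l$. They satisfy $\rho_0\ge1/2$, and $\pi_i/2\le\rho_i\le\pi_i$ for $i\ge1$. Hence
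$$\psi_0=f_0-\frac1{2\rho_0}\sum_{i\ge1}\rho_i(\psi_i-f_0)$$
is a density between $f_0/2$ and $3f_0/2$.

Given all the $Y_i$, draw the $X_{\mathbf t}$ independently. A site of type $0$ uses the density $\psi_0$. A site of type $i\ge1$ uses $\psi_i$ if $Y_i(\mathbf t)=1$, and $f_0$ if $Y_i(\mathbf t)=-1$. The resulting field is stationary, with marginal density
$$f=f_0+\frac12\sum_{i\ge1}\rho_ie_i(\psi_i-f_0).\tag{9}$$

**Lemma 10** (a) *For $\mathbf s\neq\mathbf t$,*
$$|g_{\mathbf s,\mathbf t}|\le9f_0\otimes f_0+C\sum_i\gamma_i\mathbf 1_{Q_i\times Q_i}.$$
*If $\sum_i(u_i+\gamma_i)\ell_i^{-1}\mathbf 1_{Q_i}\le2$, then (A'4) holds with a constant depending only on $f_0$ and $\psi$.*

(b) *We have $\beta_k\le\varphi(k):=4\sum_{i:L_i>k}w_i$. If all $q_i=1$, the bounds of Theorem 4(i) hold with this $\varphi$.*

(c) *Assume (A1) and $e_l=0$ for all $l$. Let $x\in Q_i$ and $A\ell_i\le h\le8A\ell_i$, and let $D\subset\mathbb Z^N$ be a rectangle with sides at least $2L_i$. If $\ell_i\le\ell_*$, then*
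$$\mathrm{Var}\sum_{\mathbf t\in D}K_h(x-X_{\mathbf t})\ge c\,\mathrm{Card}(D)\,m_i\gamma_i.$$
*The constants $c,\ell_*>0$ depend only on $K,f_0,N$.*

**Proof of (a).** Put $\psi_*=f_0$ and $\pi_0=\pi_*=1$. Conditioning on the densities used at the two sites gives
$$g_{\mathbf s,\mathbf t}=\sum_{i,l\in\{*,0,1,\dots\}}c_{il}\,\psi_i\otimes\psi_l,\qquad|c_{il}|\le\pi_i\pi_l+w_i\mathbf 1_{\{i=l\ge1\}},$$
where we used the independence of the different $Y_i$. The sum of $\pi_i\psi_i$ over all these indices is at most $3f_0$, which gives the first assertion.

Under the additional condition, $\sum_{i\ge1}\pi_i\|\nabla\psi_i\|$ and $\sum_{i\geq1} w_i\|\nabla(\psi_i\otimes\psi_i)\|$ are bounded functions. In particular, $\psi_0$ is Lipschitz. The finite partial sums of the series for $g_{\mathbf s,\mathbf t}$ are then uniformly Lipschitz, and so is their pointwise limit.

**Proof of (b).** If the pairs $(U_i,V_i)$ are independent, then $\beta((U_i),(V_i))\le\sum\beta(U_i,V_i)$; see Bradley (2005, Theorem 5.1). Each $X_{\mathbf t}$ is a function of $(Y_i(\mathbf t))_i$ and its own independent noise, so it suffices to treat one $Y_i$. Its restrictions to sets at distance at least $L_i$ are independent.

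At smaller distances, consider the law of $(Y_i(\mathbf s),Y_i(\mathbf t))$ minus the product of its marginals. This signed measure has variation at most $2w_i$ on $\{\pm1\}^2$. Its marginals vanish, so its whole variation is at most $8w_i$. This gives $\beta\le4w_i$.

Now let $q_i=1$, so that $a_i=\pi_i=w_i$. If $U$ takes one value with probability at least $1-\epsilon$, then $\beta(U,V)\le2\epsilon$ for every $V$. The field $Y_i$ vanishes on $S$ except with probability at most $\mathrm{Card}(S)w_i$, and the first bound of Theorem 4(i) follows.

For $N=1$, the only variables shared by $(Y_i(t))_{t\le0}$ and $(Y_i(t))_{t\ge k}$ are the signed activity indicators of the boxes containing both $0$ and $k$. Their vector $\xi$ vanishes with probability at least $1-a_i$. Subadditivity gives $\beta\le\beta(\xi,\xi)\le2w_i$.

**Proof of (c).** By (A1), for small $\ell_i$,
$$\Delta:=K_h*(\psi_i-f_0)(x)\ge ch^{-d}-\|K\|_1\|f_0\|_\infty\ge c/v_i.$$
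Let $M_{\mathbf c}$ count the sites of $D$ that have type $i$ and are assigned to the box $\mathbf c$ of $Y_i$. Let $s_{\mathbf c}$ be the sign of that box.

Condition on all the variables used to build the fields $Y_l$. The conditional mean of the sum is $\frac\Delta2\sum s_{\mathbf c}M_{\mathbf c}$ plus a term not involving the $s_{\mathbf c}$. These signs are symmetric and independent of everything else. The variance is therefore at least $\frac{\Delta^2}4\sum\mathbf EM_{\mathbf c}^2$.

At least $2^{-N}\mathrm{Card}(D)$ boxes lie inside $D$. For each of them,
$$\mathbf E(M_{\mathbf c}\mid\mathbf c\text{ active})\ge m_i(1-a_i)q_i\prod_{1\le l<i}(1-\pi_l)\ge m_iq_i/4.$$
Hence $\mathbf EM_{\mathbf c}^2\ge\lambda_im_i^2q_i^2/16\ge m_i\gamma_iv_i^2/16$, which proves (c). ∎

### 5.4 Proof of Theorem 4

*Choice of parameters.* This step also serves for Theorem 5. Let $\eta_0=1$. For $j\ge1$, choose $0<\eta_j\le\eta_{j-1}/4$ so that $\eta_j\le2^{-j}f_0/(2\|\psi\|_\infty)$ on $[-j-1,j+1]^d$. Put $\epsilon_j=\eta_j^{d\theta(\tau+5)}$.

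Suppose the cubes come in generations $j\ge1$, where generation $j$ consists of disjoint cubes in $[-j-1,j+1]^d$ with
$$\sum_{i\text{ in generation }j}\ell_i^\delta\le\epsilon_j.\tag{10}$$
For such a cube, set
$$\gamma_i=\eta_j\ell_i^{b-\tau},\qquad L_i=\big\lceil(\eta_j^{-\tau-5}\ell_i^{-b})^{1/N}\big\rceil,$$
and take any $u_i\in[\gamma_iv_i,\min(\gamma_i,\eta_j)]$. This interval is nonempty because $b-\tau>-d$; for finite $p$, this follows from (7) and $p>2$. Conditions (8) then hold.

Since $\delta\le d$, (10) gives $\ell_i\le\eta_j^{\tau+5}$. As $b\le\tau+1$, we obtain
$$m_i\gamma_i\ge\eta_j^{-\tau-4}\ell_i^{-\tau},\qquad m_i\le2^N\ell_i^{-\tau-2}.\tag{11}$$

In the case (A4), generation $j$ contributes at most $\eta_j$ to the $L^p$ norm of $\sum\gamma_i\mathbf 1_{Q_i\times Q_i}$. For finite $p$, this uses (7) and (10). In the case (A'4), it contributes at most $2\eta_j$ to $\sum(u_i+\gamma_i)\ell_i^{-1}\mathbf 1_{Q_i}$. Lemma 10(a) thus gives the required assumption in each case.

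Finally, (3) gives $w_im_i^\theta\le2^r\eta_j^{1-\theta(\tau+5)}\ell_i^\delta$. The function $\varphi$ of Lemma 10(b) therefore satisfies
$$\sum_kk^{r-1}\varphi(k)\le4\sum_iw_im_i^\theta\le2^{r+2}\sum_j\eta_j<\infty.$$

*Choice of cubes.* An $\mathcal H^\delta$-null set has covers by dyadic cubes with $\sum\ell_i^\delta$ arbitrarily small, and keeping only the maximal cubes makes such a cover disjoint. Let generation $j$ be such a cover of $E\cap[-j,j]^d$, satisfying (10), with every cube meeting that set. Take $f_0=f$, $e_i=0$ and $u_i=\gamma_iv_i$. The marginal density is $f$ by (9). All $q_i$ equal $1$, so (i) follows from Lemma 10(b).

Let $x\in E$. For each large $j$, some cube $Q_i$ of generation $j$ contains $x$. Choose $\mathbf n=(n,\dots,n)$ with $A\ell_i\le h_{\mathbf n}\le8A\ell_i$. Then $\hat{\mathbf n}\asymp\ell_i^{-\tau-4}$, and $n\ge2L_i$ for large $j$ by (11). Lemma 10(c) gives
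$$\hat{\mathbf n}^{4/(\tau+4)}\,\mathrm{Var}f_{\mathbf n}(x)\ge c\,\ell_i^\tau m_i\gamma_i\ge c\,\eta_j^{-\tau-4}\to\infty.$$
This proves (ii). ∎

### 5.5 Proof of Theorem 5

We keep the choice of parameters of Section 5.4. To obtain one bad field for infinitely many sample sizes, we randomize over all scales at once, in the manner of Devroye (1983).

*A Cantor measure.* Generation $j$ will consist of $J_j$ cubes of a common side $s_j$, with $J_js_j^\delta=\epsilon_j$. Start from the unit cube, with $J_0=s_0=1$.

Given generation $j-1$, divide the middle cube of each of its members into $R_j^d$ cells of side $t_j=s_{j-1}/(2R_j)$. Put $J_j=J_{j-1}R_j^d$ and $s_j=(\epsilon_j/J_j)^{1/\delta}$. Since $\delta\le d$, we have $J_jt_j^\delta\ge2^{-d}\epsilon_{j-1}>\epsilon_j$, so $s_j<t_j$. Place a cube of side $s_j$ at the center of each cell. Choose $R_j$ so large that $s_j\le\epsilon_{j+1}^{\,j}$.

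Let $\mu$ be the probability measure on the resulting Cantor set that gives mass $1/J_j$ to each cube of generation $j$. For $j\ge2$ and $s_j\le t<s_{j-1}$, counting cells gives
$$\mu(B(x,t))\le\frac{C(1+t/t_j)^d}{J_j}\le\frac C{J_j}+\frac{C(t/s_{j-1})^\delta}{J_{j-1}}\le\frac{Ct^\delta}{\epsilon_j}\le Ct^{\delta-1/(j-1)}.$$
Thus $\mu(B(x,t))\le C_st^s$ for every $s\in(0,\delta)$. By the mass distribution principle, every set of positive $\mu$-measure has dimension at least $\delta$.

*The family.* For $\omega\in\{\pm1\}^{\mathbb N}$ and $i$ in generation $j$, take
$$u_i=\min(\gamma_i,\eta_j),\qquad e_i=\omega_i\eta_j\ell_i^2/u_i.$$
Then $|e_i|\le\ell_i\le1/2$ and
$$\tfrac12\eta_j\ell_i^2v_i\le\rho_i|e_i|\le\eta_j\ell_i^2v_i.$$
The $\psi_i$ of one generation have disjoint supports, so generation $j$ contributes to (9) a function of $C^2$ norm at most $C\eta_j$. The marginal densities $f_\omega$ therefore satisfy (A3) uniformly in $\omega$. The other bounds of Section 5.4 do not depend on $\omega$.

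*Two-point comparison.* Let $x$ belong to the Cantor set and let $j$ be large. Then $x$ lies in the middle cube of a unique $Q_i$ of generation $j$. If $\omega'$ is obtained from $\omega$ by flipping $\omega_i$, then
$$|f_\omega(x)-f_{\omega'}(x)|=\rho_i|e_i|\,(\psi_i(x)-f_0(x))\ge\eta_js_j^2/4.$$

Let all coordinates of $\mathbf n_j$ equal $\lceil(\eta_js_j)^{-(\tau+4)/N}\rceil$. By (11) this exceeds $L_i$, so at most $2^N\hat{\mathbf n}_j$ boxes of $Y_i$ meet $\mathcal I_{\mathbf n_j}$. The law of the sample depends on $\omega_i$ only through the signed activity indicators of these boxes. For one indicator, the Kullback–Leibler divergence between the two laws is
$$\lambda_ie_i\log\frac{1+e_i}{1-e_i}\le4\lambda_ie_i^2\le\frac{8\eta_j^2s_j^4}{m_i\gamma_i}.$$
By (11), the divergence between the two laws of the sample is at most $C\eta_j^2$, which is at most $1$ for large $j$.

When two laws have divergence at most $1$ and their parameters differ by $\Delta$, every estimator has quadratic risk at least $c\Delta^2$ under one of them, with $c$ universal (Tsybakov, 2009, Chapter 2). Hence
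$$\hat{\mathbf n}_j^{4/(\tau+4)}\,\mathbf E_\omega(\tilde f_{\mathbf n_j}(x)-f_\omega(x))^2\ge c\,\eta_j^{-2}\tag{12}$$
holds for at least one of $\omega,\omega'$.

Let $\Pi$ be the uniform product measure on sign sequences. For every large $j$, the set of pairs $(\omega,x)$ satisfying (12) has $\Pi\otimes\mu$-measure at least $1/2$. So does the upper limit of these sets. By Fubini's theorem, some $\omega$ has $\mu(\mathcal D(\tilde f))\ge1/2$, and then $\dim\mathcal D(\tilde f)\ge\delta$. ∎

### 5.6 Proof of Theorem 8

**Proof of (i).** Let $P_{\mathbf k}$ be the sum of the law of $(X_{\mathbf 0},X_{\mathbf k})$ and the product of its marginals. It gives no mass to the diagonal, and $\Gamma_{\mathbf k}(B)\le P_{\mathbf k}(B\times B)$. For disjoint balls of radii at most $h_0$,
$$\sum_jS(x_j,h_j)\le\sum_{\mathbf k\ne\mathbf 0}\min\big(4\alpha_{\|\mathbf k\|},\,P_{\mathbf k}\{(y,z):\|y-z\|\le2h_0\}\big).$$
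This tends to $0$ by dominated convergence. Lemma 2 gives (5) Lebesgue-almost everywhere, and we conclude as for Theorem 3(i).

**Proof of (ii).** Since $\|g_{\mathbf i,\mathbf j}\|_1\le2$, (A'4) implies (A4) with $p=\infty$. So assume (A4), and fix $0<b_0<d(1-2/p)$.

For $\boldsymbol\nu\in\mathbb N^N$, write $|\boldsymbol\nu|=\sum\nu_l$ and $2^{\boldsymbol\nu}=(2^{\nu_1},\dots,2^{\nu_N})$. Associate with $\mathbf n$ the index $\boldsymbol\nu$ such that $2^{\nu_l-1}<n_l\le2^{\nu_l}$. A suitable constant multiple $t=t_{\boldsymbol\nu}$ of $2^{-|\boldsymbol\nu|/(d+4)}$ satisfies $h_{\mathbf n}\le t\le Ch_{\mathbf n}$ for large $\mathbf n$.

By Hölder's inequality, each covariance in $C_{\mathbf n}(x)$ is $O(t^{-2d/p})$. The lags with $\|\mathbf k\|^N\le t^{-b_0}$ thus contribute $O(t^{d-b_0-2d/p})=o(1)$ to $\hat{\mathbf n}^{4/(d+4)}|C_{\mathbf n}(x)|$. By Lemma 1(iii), the other lags contribute at most a constant times
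$$Z_{\boldsymbol\nu}(x)=t^{-d}\,2^{-|\boldsymbol\nu|}\sum_{\mathbf i\in\mathcal I_{2^{\boldsymbol\nu}}}\ \sum_{\|\mathbf k\|^N>t^{-b_0}}\ \sum_{l\ge0}2^{-l(d+3)}\,\Gamma_{X_{\mathbf i},X_{\mathbf i+\mathbf k}}(B(x,2^lt)).$$
Each term is continuous in $x$, because the marginal law has a density.

Apply Lemma 1(i) to the balls of radius $\rho$ centered on $x+3\rho\mathbb Z^d$, and integrate over $x\in[0,3\rho)^d$. This gives $\int\Gamma_{U,V}(B(x,\rho))\,dx\le4(3\rho)^d\alpha(U,V)$. Consequently,
$$\int\sum_{\boldsymbol\nu}Z_{\boldsymbol\nu}\le C\sum_{\mathbf k\neq\mathbf 0}\alpha_{\|\mathbf k\|}\,\mathrm{Card}\{\boldsymbol\nu:t_{\boldsymbol\nu}^{-b_0}<\|\mathbf k\|^N\}\le C\sum_kk^{N-1}(\log2k)^N\alpha_k<\infty.$$
So $Z_{\boldsymbol\nu}(x)\to0$ for almost every $x$.

**Proof of (iii).** Consider the disjoint lattice rectangles $D_{\boldsymbol\nu}=\prod_l(2^{\nu_l-1},2^{\nu_l}]$. On each of them, independently, we place the restriction of a field from Section 5.3. It has $f_0=f$, all $e_i=0$, all $q_i=1$, and its own finite (possibly empty) family of disjoint cubes. The remaining sites receive independent variables with density $f$.

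The cubes used on $D_{\boldsymbol\nu}$ are dyadic, and their side $\ell=\ell_{\boldsymbol\nu}$ is the power of $2$ with
$$2A\ell\le\kappa2^{-|\boldsymbol\nu|/(d+4)}<4A\ell.$$
Call an integer $s\ge1$ and an index $\boldsymbol\nu$ *compatible* if
$$s+2\le\nu_l\le s\,\frac{d+4}{d+2}\quad\text{for all }l.$$
In that case $2^{-sN}\le C\ell^{d+2}$. Each large $s$ is compatible with at least $cs^N$ indices, and each $\boldsymbol\nu$ with at most $|\boldsymbol\nu|$ integers.

Put $\Delta_s=\varphi(2^s)-\varphi(2^{s+1})$. By monotonicity, $\sum s^N2^{sN}\varphi(2^s)=\infty$. Writing $\varphi(2^s)=\sum_{s'\ge s}\Delta_{s'}$ and exchanging the sums gives
$$\sum_ss^N2^{sN}\Delta_s=\infty.\tag{13}$$

We proceed in stages $G=1,2,\dots$. At stage $G$, a compatible pair $(s,\boldsymbol\nu)$ has a quota of $\lfloor2^{sN}\Delta_s/(4G\ell^d)\rfloor$ cubes, each with parameters
$$L=2^s,\qquad\gamma=G\,2^{-sN}\ell^{-d}\le CG\ell^2,\qquad u=\gamma\ell^d.$$
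The quotas have infinite total volume. Indeed, (13) applies, and rounding loses at most $\sum|\boldsymbol\nu|\ell_{\boldsymbol\nu}^d<\infty$.

Discard finitely many indices $\boldsymbol\nu$, including all those used at earlier stages, so that the remaining compatible pairs satisfy
$$\gamma\le\ell\le\min\Big(\ell_*,\ (2G)^{-d},\ \min_{[-G,G]^d}\frac f{2\|\psi\|_\infty}\Big).$$
Go through the remaining indices in order of nondecreasing $|\boldsymbol\nu|$. Fill the quotas of each with cubes from the part of $[-G,G)^d$ not yet covered at this stage. The sides are nonincreasing, so this part is always a union of dyadic cubes of the current side. Since the total quota volume is infinite, $[-G,G)^d$ is covered after finitely many steps. This ends stage $G$.

On each $D_{\boldsymbol\nu}$, conditions (8) hold and $u\le\gamma\le\ell$. Lemma 10(a) gives (A'4) with a uniform constant. The functions $g_{\mathbf i,\mathbf j}$ are then bounded in $L^1$ and $L^\infty$, which gives (A4) for every $p$. The same lemma bounds the integral in (2) by $9\|f\|_\infty+C\sum\gamma_iv_i\le C$.

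The cubes attached to $(s,\boldsymbol\nu)$ satisfy $4\sum w_i\le\Delta_s$. Lemma 10(b) therefore gives
$$\beta_k\le\sum_{s:2^s>k}\Delta_s\le\varphi(k).$$

Finally, fix $x\in\mathbb R^d$. At every large stage $G$, it belongs to a cube attached to some compatible pair $(s,\boldsymbol\nu)$. Take $\mathbf n=2^{\boldsymbol\nu}$. Compatibility ensures that $\mathbf n\to\infty$ with $G$, and that the sides of $D_{\boldsymbol\nu}$ are at least $2L$. The variables on $D_{\boldsymbol\nu}$ are independent of the rest of the sample, and $\mathrm{Card}(D_{\boldsymbol\nu})=2^{-N}\hat{\mathbf n}$. For large $G$, Lemma 10(c) yields
$$\hat{\mathbf n}^{4/(d+4)}\,\mathrm{Var}f_{\mathbf n}(x)\ge c\,\hat{\mathbf n}^{-d/(d+4)}\,G\ell^{-d}\ge cG.$$
Thus $x\in\mathcal D$. ∎

## References

Biau, G., 2002. Optimal asymptotic quadratic errors of density estimators on random fields. Statistics and Probability Letters 60, 297–307.

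Bosq, D., 1995. Optimal asymptotic quadratic error of density estimators for strong mixing or chaotic data. Statistics and Probability Letters 22, 339–347.

Bosq, D., Merlevède, F., Peligrad, M., 1999. Asymptotic normality for density kernel estimators in discrete and continuous time. Journal of Multivariate Analysis 68, 78–95.

Bradley, R.C., 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probability Surveys 2, 107–144.

Dedecker, J., Merlevède, F., 2017. Density estimation for $\tilde\beta$-dependent sequences. Electronic Journal of Statistics 11, 981–1021.

Devroye, L., 1983. On arbitrarily slow rates of global convergence in density estimation. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 62, 475–483.

El Machkouri, M., 2011. Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. Statistical Inference for Stochastic Processes 14, 73–84.

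Evans, L.C., Gariepy, R.F., 1992. Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton.

Johannes, J., Subba Rao, S., 2007. Nonparametric estimation for dependent data with an application to panel time series. arXiv:0706.3923.

Rio, E., 2000. Théorie Asymptotique des Processus Aléatoires Faiblement Dépendants. Springer, Berlin.

Tran, L.T., 1990. Kernel density estimation on random fields. Journal of Multivariate Analysis 34, 37–53.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Viennet, G., 1997. Inequalities for absolutely regular sequences: application to density estimation. Probability Theory and Related Fields 107, 467–492.
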